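# Feedback Optimization with Undetectable Disturbances: Necessary and Sufficient Conditions for Local Exact Tracking in Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback optimization algorithm must drive to zero a gradient that it cannot measure. Bianchin and Van Scoy showed that this is locally possible exactly when the regulator equations are solvable, provided that the linearized plant and disturbance model are jointly detectable. We remove this hypothesis for real-analytic systems with a Lyapunov-stable disturbance model, a locally unique analytic critical point, and a stabilizable and detectable plant linearization. Tracking is understood to be local and uniform, with a unique plant steady state and with exponential stability when the disturbance is zero.

We prove that a continuous finite-dimensional algorithm with a periodic clock can track exactly if and only if the regulator equations have a continuous solution for which no wrong steady state is *self-confirming*. In general, the clock cannot be omitted and analyticity cannot be weakened to $C^\infty$. Under the same assumptions, we also characterize when tracking is possible with a linear gain from perturbations. In that case a time-invariant Lipschitz algorithm suffices.

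## I. Introduction

Feedback optimization steers a plant to a cost-minimizing operating point, using measurements in place of knowledge of the disturbances [2]. When the disturbances vary, the minimizer moves and has to be tracked. Bianchin and Van Scoy [1] treated this task as an output regulation problem whose regulated variable, the gradient of the cost, is not measured. Their solvability theorem [1, Thm. 4] says that exact tracking is possible if and only if the regulator equations can be solved.

That theorem assumes that the linearization of the plant *and the disturbance model* is detectable [1, Assumption 5]. The assumption fails when a disturbance frequency is unknown, or when the sensor reports only the value of the cost. The weaker necessary conditions in [1, Prop. 1] cannot replace it, because they are not sufficient (Example 1 below).

In this work, we find the condition that does replace it for analytic systems. Suppose that the algorithm applies the input that is optimal for a disturbance $\hat w$. Suppose also that the true disturbance $w$ returns exactly the measurements that $\hat w$ would return. The algorithm then has no reason to change its input, so this input must be optimal for $w$ as well. We show that, for continuous periodic algorithms, this is the only requirement beyond the regulator equations.

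**Related work.** The regulator equations go back to [3], and their derivation from limit sets to [5]. When the regulated variable is measured, joint detectability can be replaced by the existence of a suitable immersion [4]. For minimum-phase plants it can be dispensed with by using continuous regulators [6]. Exact regulation can be impossible under unstructured perturbations [7], whereas all uncertainty here is finite-dimensional.

In feedback optimization, [8] gives sufficient conditions for linear plants and constant disturbances. The recent work [9] obtains global tracking for lower-triangular minimum-phase plants, with a measured gradient and an immersion hypothesis. The extremum-seeking schemes of [10] track exactly by using aperiodic time-varying parameters, and lie outside our class. These works give sufficient conditions on large domains, while we seek an exact local criterion.

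Our condition is a deterministic counterpart of the closed-loop identification problem of adaptive control [11], [12], and its name comes from game theory [13]. The closest predecessor of our design is Coron's continuous periodic output feedback [14], which stabilizes an equilibrium of an observable system. From it we take the division of a period into phases, finite-time updates, and an excitation that vanishes at the target. We also use universal inputs [15], random linear embeddings [16], [17], and the ascending chain property of analytic systems [18]. Section VI uses the filter-and-readout structure of [6], under a condition akin to functional detectability [19].

**Contributions.** The paper makes three contributions. All are local, and the theorems hold under Assumptions 1–3.

1. We characterize exact tracking by continuous periodic algorithms, with no detectability of the disturbance and no immersion or minimum-phase hypothesis (Theorem 3). The algorithm that proves sufficiency has a dimension linear in those of the plant and the disturbance (Theorem 7).
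2. We characterize exact tracking with a linear perturbation gain, and show that it needs no clock (Theorem 8).
3. We show by example that the clock and the analyticity in Theorem 3 are both needed.

Compared with [1], we assume more regularity and ask for uniform convergence (Table I). For hyperbolic plants with constant or harmonic disturbances, Theorem 3 also holds for the pointwise convergence used in [1].

*Table I. Solvability results.*

| | Data | Joint detectability | Algorithm | Further condition |
|---|---|---|---|---|
| [1, Thm. 4] | differentiable | assumed | differentiable, time-invariant | none |
| Theorem 3 | analytic | not assumed | continuous, periodic | (S) |
| Theorem 8 | analytic | not assumed | Lipschitz, time-invariant, linear gain | (Q) |

**Organization.** Section II sets up the problem. Section III derives the necessary conditions, and Section IV states the solvability theorem. Section V constructs the algorithm. Section VI treats linear gains, and Section VII concludes. Two general lemmas are proved in the Appendix.

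**Notation.** A solution is *complete* if it is defined for all $t\in\mathbb R$. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. The letter $\kappa$ denotes constants that may change from line to line. We put $\beta(t)=\max\{0,6t(1-t)\}$, so that $\int\beta=1$. We use the following standard consequence of variation of constants.

**(H)** If $\Lambda$ is hyperbolic and $\sup_t|\Delta(t)|$ is small enough, then zero is the only bounded complete solution of $\dot\psi=(\Lambda+\Delta(t))\psi$.

## II. Problem formulation

### A. Standing assumptions

As in [1], the plant, the exosystem and the gradient error are
$$
\dot x=f(x,u,w),\quad y=c(x,w),\quad \dot w=s(w),\quad g=\nabla_u\phi(u,w), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$ and $w\in\mathbb R^p$. Here $\phi(u,w)=\phi_0(u,h(u,w))$ is a loss $\phi_0(u,x)$ evaluated at the plant equilibrium $x=h(u,w)$. Only $y$ is measured. Unknown parameters are included as constant components of $w$, and the nominal operating point is placed at the origin.

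**Assumption 1 (*Analytic data*).** The maps $f,c,s$ are real analytic near the origin and vanish at it. Near the origin, $\nabla_u\phi$ is Lipschitz, and $\nabla_u\phi(u,w)=0$ if and only if $u=\gamma(w)$, where $\gamma$ is analytic and $\gamma(0)=0$. □

The requirement on $\phi$ holds if $\phi$ is analytic, $\nabla_u\phi(0,0)=0$, and $\nabla_u^2\phi(0,0)$ is nonsingular.

**Assumption 2 (*Stable exosystem*).** The equilibrium $w=0$ is Lyapunov stable. □

Let $A=\partial f/\partial x$, $B=\partial f/\partial u$ and $C=\partial c/\partial x$, evaluated at the origin.

**Assumption 3 (*Stabilizable and detectable plant*).** The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable. □

Assumption 3 is necessary for differentiable time-invariant algorithms [1, Prop. 1]. The hypothesis that we drop is detectability of $(C_L,A_L)$, where $A_L$ and $C_L$ are the Jacobians of $(f,s)$ and of $c$ with respect to $(x,w)$ at the origin.

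We write $w^t$ for the exosystem trajectory through $w$, and set
$$
\Omega_\varepsilon=\{w:\ w^t\text{ exists and }|w^t|\le\varepsilon\text{ for all }t\in\mathbb R\}.
$$
For small $\varepsilon$ this set is compact and invariant. It is a neighborhood of the origin if the exosystem is stable in both time directions.

### B. Controller structure

We consider algorithms
$$
\dot\tau=1,\qquad \dot z=F_c(\tau,z,y),\qquad u=G_c(\tau,z), \tag{2}
$$
with state $z\in\mathbb R^{n_c}$ and clock $\tau\in\mathbb R/T\mathbb Z$. The maps $F_c$ and $G_c$ are continuous, with $F_c(\tau,0,0)=0$ and $G_c(\tau,0)=0$. The *time-invariant* algorithms of [1] are those that ignore $\tau$. If solutions are not unique, every requirement below applies to all of them.

### C. Technical problem statement

**Definition 1 (*Exact tracking*).** Algorithm (2) *tracks exactly* if there is a neighborhood $\Upsilon$ of $(x,z,w)=0$ such that the solutions of (1)–(2) starting in $\Upsilon$, at any clock phase, exist for $t\ge0$ and satisfy the following.

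- **(D1a)** If $w(0)=0$, then $|(x,z)(t)|\le Me^{-\mu t}|(x,z)(0)|$, for fixed $M\ge1$ and $\mu>0$.
- **(D1b)** $g(t)\to0$, uniformly over these solutions.
- **(D1c)** $x(t)-x'(t)\to0$, uniformly over pairs of these solutions with the same $w(0)$.

It *tracks pointwise* if (D1b) and (D1c) are replaced by $g(t)\to0$ along each solution. □

Pointwise tracking is the notion used in [1]. Property (D1c) says that the disturbance determines the plant's steady state. For a time-invariant $C^1$ algorithm it follows from (D1a), since the closed-loop Jacobian in $(x,z)$ is then Hurwitz.

**Problem 1.** Decide, from the data (1), whether some algorithm (2) tracks exactly. □

## III. Necessary conditions for exact tracking

We first express Definition 1 in terms of complete solutions.

**Lemma 1 (*Complete solutions*).** Let Assumptions 1–2 and (D1a) hold.

1. The point $(x,z,w)=0$ is Lyapunov stable, uniformly in the clock phase. For each $r>0$ there is $\varepsilon>0$ such that every $w\in\Omega_\varepsilon$ admits a complete solution with $w(0)=w$, $\tau(0)=0$ and $|(x,z)|\le r$.
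2. The algorithm tracks exactly if and only if the following holds for some $r>0$. Every complete solution with $|(x,z,w)|\le r$ has $u\equiv\gamma(w)$, and any two such solutions with the same $w(\cdot)$ have the same $x(\cdot)$. □

*Proof.* 1) Choose $t_1$ with $Me^{-\mu t_1}\le1/2$, and let $r$ be small. For small $\varepsilon$, every solution with $|w(t)|\le\varepsilon$ and $|(x,z)(0)|\le r/(2M)$ satisfies
$$
|(x,z)|<r\ \text{ on }[0,t_1],\qquad |(x,z)(t_1)|\le r/(2M).
$$
Otherwise, letting $\varepsilon\to0$ and applying the Arzelà–Ascoli theorem up to the first exit time would give a solution with $w=0$ that violates (D1a). Iterating this bound and using Assumption 2 gives stability. To obtain a complete solution, start from $(x,z)=0$ and $\tau=0$ at times $-kT$, with disturbance $w^t$, and extract a locally uniform limit.

2) A complete solution in $\Upsilon$ may be regarded as having started arbitrarily long ago. Hence (D1b) and (D1c) imply the stated property.

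Conversely, use stability to choose $\Upsilon$ so that solutions remain in the $r$-ball. If (D1b) or (D1c) failed, there would be solutions, or pairs of solutions, whose error at times $t_i\to\infty$ stays away from zero. Shifting by $t_i$ and passing to a limit would give complete solutions that violate the property. ∎

Let $\pi:\Omega_\varepsilon\to\mathbb R^n$ be continuous, with $\pi(0)=0$. We consider two conditions on $\pi$.

**(R) *Regulator equation.*** For all $w\in\Omega_\varepsilon$ and $t\in\mathbb R$,
$$
\tfrac{d}{dt}\pi(w^t)=f(\pi(w^t),\gamma(w^t),w^t).
$$

**(S) *No self-confirming error.*** Whenever $w,\hat w\in\Omega_\varepsilon$ and a function $x(\cdot)$ with $|x|\le\varepsilon$ satisfy
$$
\dot x=f(x,\gamma(\hat w^t),w^t),\qquad c(x,w^t)=c(\pi(\hat w^t),\hat w^t)\qquad\forall t\in\mathbb R, \tag{3}
$$
one has $\gamma(w^t)=\gamma(\hat w^t)$ and $x(t)=\pi(w^t)$ for all $t$.

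Neither condition refers to an algorithm, and both persist when $\varepsilon$ is decreased. Condition (S) does not require $w=\hat w$.

Call the exosystem *pairwise recurrent* if, for small $\varepsilon$, every pair $w,\hat w\in\Omega_\varepsilon$ satisfies $(w^{t_i},\hat w^{t_i})\to(w,\hat w)$ along some sequence $t_i\to\infty$. Constants and harmonic oscillators, with known or unknown frequencies, have this property, because a pair then moves by translation on a torus.

**Proposition 2 (*Necessary conditions*).** Let Assumptions 1–2 hold. Conditions (R) and (S) hold for some $\varepsilon$ and $\pi$ in each of the following cases.

1. Some algorithm (2) tracks exactly.
2. Some algorithm (2) tracks pointwise, $A$ is hyperbolic, and the exosystem is pairwise recurrent. □

*Proof.* 1) Take $r$ from Lemma 1.2, and take $\varepsilon\le r/3$ from Lemma 1.1 applied with radius $r/3$. For $w\in\Omega_\varepsilon$, let $\pi(w)$ be the common value of $x(0)$ on the complete solutions in the $r$-ball with $w(0)=w$. The zero solution gives $\pi(0)=0$, and time shifts give (R). The graph of $\pi$ is compact by Arzelà–Ascoli, so $\pi$ is continuous.

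Now let (3) hold. Let $\hat z$, with $|\hat z|\le r/3$, be the algorithm state of a complete solution for $\hat w$. It receives the measurement $c(\pi(\hat w^t),\hat w^t)$ and produces the input $\gamma(\hat w^t)$. By (3), the triple $(x,\hat z,w^t)$, with the same clock, is also a complete solution in the $r$-ball. Lemma 1.2 gives the conclusion of (S).

2) Let $\varepsilon$ be small and $\hat w\in\Omega_\varepsilon$. Shift a solution starting at $(0,0,\hat w)$ by times $t_i\to\infty$ with $\hat w^{t_i}\to\hat w$. By Lemma 1.1, a subsequence converges to a small complete solution with disturbance $\hat w^t$ and $g\equiv0$. By (H), its plant state is the only small complete solution of $\dot x=f(x,\gamma(\hat w^t),\hat w^t)$. This defines $\pi$, which is continuous and satisfies (R) as before.

If (3) holds, the substitution made in case 1 gives a solution starting in $\Upsilon$. Hence $\nabla_u\phi(\gamma(\hat w^t),w^t)\to0$. Recurrence of the pair makes this function identically zero. Thus $\gamma(\hat w^t)=\gamma(w^t)$, and (H) gives $x(t)=\pi(w^t)$. ∎

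## IV. The dynamic feedback-optimization problem: existence without joint detectability

Our main result is that these conditions are also sufficient.

**Theorem 3 (*Solvability*).** Let Assumptions 1–3 hold. Some algorithm (2) tracks exactly if and only if there are $\varepsilon>0$ and a continuous map $\pi:\Omega_\varepsilon\to\mathbb R^n$, with $\pi(0)=0$, that satisfy (R) and (S).

If $A$ is hyperbolic and the exosystem is pairwise recurrent, the same conditions characterize pointwise tracking. □

Necessity is Proposition 2. Sufficiency is Theorem 7, proved in Section V. We first discuss what the conditions mean.

**Remark 1 (*The jointly detectable case*).** Suppose that $A_L-L_eC_L$ is Hurwitz for some $L_e$. Under (3), the difference $\psi=(x-\pi(\hat w^t),\,w^t-\hat w^t)$ satisfies
$$
\dot\psi=(A_L+o(1))\psi,\qquad (C_L+o(1))\psi=0
$$
as $\varepsilon\to0$. Hence $\dot\psi=(A_L-L_eC_L+o(1))\psi$, and $\psi\equiv0$ by (H). So (S) holds automatically, and only the regulator equation remains, as in [1, Thm. 4]. □

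**Example 1 (*An unknown gain*).** Let
$$
\dot x=-x+(1+w_2)u+w_1,\quad y=x,\quad \dot w=0,\quad \phi_0=\tfrac12(x^2+\alpha u^2).
$$
The pair $(C_L,A_L)$ is not detectable. For $\alpha=0$ we have $\pi=0$, and $y\equiv0$ forces optimality. Thus (S) holds and exact tracking is possible.

For $\alpha>0$, take $\hat w=(\hat w_1,0)$ with $\hat w_1\ne0$. Its optimal input and state are
$$
\hat u=-\hat w_1/(1+\alpha),\qquad \hat x=\alpha\hat w_1/(1+\alpha).
$$
For $w_2\neq0$, the disturbance $w=(\hat w_1-w_2\hat u,\,w_2)$ gives the same output under $\hat u$, but its gradient is $w_2\hat x\ne0$. So no algorithm (2) tracks, even pointwise.

This happens although two constant inputs identify $w$. The necessary conditions of [1, Prop. 1] also hold: the only unobservable direction is $w_2$, and it does not enter the linearized gradient. □

**Example 2 (*Measuring only the cost; the clock is needed*).** Let
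$$
\dot x=-x+u-\gamma(w),\qquad y=|x|^2,\qquad \phi_0=\tfrac12|x|^2,
$$
with any $\gamma$ and exosystem allowed by Assumptions 1–2. Here $C_L=0$. Nevertheless (R) and (S) hold with $\pi=0$, so exact tracking is possible.

Now take the scalar case with $\gamma(w)=w$ and $s=0$, and suppose that a time-invariant algorithm tracks pointwise. Then $F_c(z,\eta)\ne0$ for all small $z$ and small $\eta>0$. Indeed, a zero would give an equilibrium $x=\sqrt\eta$, $w=G_c(z)-\sqrt\eta$, at which $g=\sqrt\eta\ne0$.

Therefore the vector fields
$$
X_\eta(x,z)=\big(-x+G_c(z),\ F_c(z,x^2+\eta)\big)
$$
have no zero in a fixed small ball for small $\eta>0$. They converge uniformly to $X_0$, so the origin has Brouwer index $0$ for $X_0$. However, an asymptotically stable equilibrium of a continuous vector field on $\mathbb R^k$ has index $(-1)^k$ ([21, Thm. 52.1]; see also [22, Sec. 11.1]). This contradicts (D1a). □

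**Example 3 (*Smoothness is not enough*).** Let $\vartheta(t)=e^{-1/t}$ for $t>0$ and $\vartheta(t)=0$ otherwise. Take $\phi_0=x^2/2$ and
$$
\dot w_1=0,\quad \dot w_2=w_2(w_1^2-w_2^2),\quad \dot x=-x+u-w_2,\quad y=\big(w_1,\ w_2\,\vartheta(4w_2^2-w_1^2)\big).
$$
All our assumptions hold, except that $c$ is only $C^\infty$. On $\Omega_\varepsilon$, either $w_2\equiv0$ or $|w_2(t)|\to|w_1|>0$. The complete output therefore determines $w$, so (R) and (S) hold with $\pi=0$.

Fix a small $w_1>0$. The initial values $w_2(0)=0$ and $0<w_2(0)\ll w_1$ give the same measurements until the second trajectory reaches $w_1/2$. At that time, which can be arbitrarily late, the two optimal inputs differ by $w_1/2$. Hence no algorithm satisfies (D1b). □

## V. Algorithm design

Throughout this section, Assumptions 1–3 hold, and (R) and (S) hold with a radius $\varepsilon_0$.

The algorithm stores a code for the optimal input rather than an estimate of $w$. In each period it first tests that code against the measurements. It then probes the plant with an amplitude given by the mismatch. If the mismatch is zero, (S) certifies the code. If it is positive, the probe reveals the correct code. The data thus determine the correct code in both cases, and compactness makes this dependence continuous.

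### A. The inner loop

Choose $K$, $L$ and $\lambda>0$ such that all eigenvalues of $A+BK$ and $A-LC$ have real part less than $-\lambda$. Apply
$$
\dot\chi=A\chi+Bu+L(y-C\chi),\qquad u=K\chi+v. \tag{4}
$$
The resulting *inner loop* is analytic, with state $\xi=(x,\chi)$, input $v$ and available output $Y=(y,\chi)$. Its Jacobian has the eigenvalues of $A+BK$ and $A-LC$. In a suitable Euclidean norm for $\xi$, any two solutions near the origin therefore satisfy
$$
\tfrac{d}{dt}|\xi-\xi'|\le-\lambda|\xi-\xi'|+\ell\big(|v-v'|+|w-w'|\big) \tag{5}
$$
for some $\ell>0$.

For small $\delta>0$, the ball $\Xi=\{|\xi|\le3\ell\delta/\lambda\}$ is forward invariant when $|v|\le2\delta$ and $|w|\le\delta$. By (5), each such continuous pair of signals on $\mathbb R$ has exactly one complete response in $\Xi$.

Let $\chi^\star(w^t)$ be the bounded solution of the observer equation in (4) when $u=\gamma(w^t)$ and $y=c(\pi(w^t),w^t)$. Explicitly,
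$$
\chi^\star(w)=\int_{-\infty}^0e^{-(A-LC)t}\big[B\gamma(w^t)+Lc(\pi(w^t),w^t)\big]dt.
$$
Define
$$
\xi^\star=(\pi,\chi^\star),\qquad \nu=\gamma-K\chi^\star. \tag{6}
$$
These maps are continuous and vanish at $0$. The pair $(\xi^\star(w^t),w^t)$ solves the analytic autonomous system obtained by setting $v=\gamma(w)-K\chi$. We call it the *optimal system*; its dimension is $N=2n+p$. In particular, $\nu(w^t)$ is analytic in $t$, even if $\pi$ is merely continuous.

We take $\delta$ small enough that $\xi\in\Xi$ implies $|x|\le\varepsilon_0$. We then take $\varepsilon\le\min\{\delta,\varepsilon_0\}$ such that $\xi^\star\in\Xi$ and $|\nu|\le\delta$ on $\Omega:=\Omega_\varepsilon$. Write $w\sim\hat w$ if $\nu(w^t)=\nu(\hat w^t)$ for all $t$.

One more restriction on $\delta$ is needed. For $w,\hat w\in\Omega$, let $\bar\xi$ be the complete response to the input $\nu(\hat w^t)$ and the disturbance $w^t$. Let $\psi_{w,\hat w}$ be its output $Y$ minus the output of $(\xi^\star(\hat w^t),\hat w^t)$.

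The tuple $(\bar\xi,w^t,\xi^\star(\hat w^t),\hat w^t)$ is a complete solution, of size $O(\delta)$, of an analytic system that does not depend on $\delta$. The signal $\psi_{w,\hat w}$ is an analytic output of that system. Put $\mu_0=\min\{\lambda/2,\,0.1\}$. By Lemma 9 in the Appendix, we may choose $\delta$ so small that
$$
|\psi_{w,\hat w}(t)|\le\kappa e^{\mu_0|t-t_0|}\int_0^1\beta(\theta)\,|\psi_{w,\hat w}(t_0+\theta)|\,d\theta\qquad\forall t,t_0\in\mathbb R. \tag{7}
$$

### B. Certification and probing

Condition (S) concerns complete trajectories. The next lemma makes it usable on a finite interval, with unknown initial states.

**Lemma 4 (*Certification*).** Let $w,\hat w\in\Omega$. Consider two solutions in $\Xi$ with the common input $v=\nu(\hat w^t)$ and with disturbances $w^t$ and $\hat w^t$. If their outputs $Y$ agree on a nondegenerate interval, then $w\sim\hat w$. □

*Proof.* Continue both solutions forward with the same input. They are analytic in $t$, so their outputs agree at all later times. By (5), they approach $\bar\xi$ and $\xi^\star(\hat w^t)$ at rate $\lambda$. Hence $\psi_{w,\hat w}(t)=O(e^{-\lambda t})$. Letting $t_0\to\infty$ in (7) gives $\psi_{w,\hat w}\equiv0$.

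Since $Y$ contains $\chi$, the plant input along $\bar\xi$ is $K\chi^\star(\hat w^t)+\nu(\hat w^t)=\gamma(\hat w^t)$. Its plant state $\bar x$ thus satisfies (3). By (S), $\gamma(w^t)=\gamma(\hat w^t)$ and $\bar x=\pi(w^t)$. The optimal trajectories of $w$ and $\hat w$ therefore have the same $u$ and $y$. It follows that they have the same $\chi^\star$ and $\nu$. ∎

The second tool is a universal input in the sense of [15] that works at every positive amplitude.

**Lemma 5 (*Probing*).** There is a continuous $\omega:[0,1]\to\mathbb R^m$, with $|\omega|\le1$ and $\omega(0)=\omega(1)=0$, that has the following property. Let $\bar v$ be analytic on $[0,1]$ with $|\bar v|\le\delta$, and let $0<E\le\delta$. If two initial states in $\Xi\times\Omega$ give the same output on $[0,1]$ under $v=\bar v+E\omega$, then they do so under every analytic input bounded by $\delta$. □

*Proof.* Let $P_1,P_2,\dots$ list the $\mathbb R^m$-valued polynomials with rational coefficients and zero constant term, each infinitely often. Set $\omega(t)=P_j(t-2^{-j})$ on $[2^{-j},2^{-j}+l_j]$, where $0<l_j<2^{-j}$ is so small that $|\omega|\le1/j$ there. Set $\omega(0)=\omega(1)=0$ and interpolate linearly on the remaining intervals.

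Wherever the input is smooth from the right, the $k$th right derivative of $Y$ is a fixed continuous function $H_k(\xi,w,v,\dots,v^{(k)})$. Fix a polynomial $P$ in the list. Evaluate at the times $2^{-j}$ with $P_j=P$, and let $j\to\infty$. The two initial states then give the same value of $H_k$ at the input jet
$$
\big(\bar v^{(i)}(0)+EP^{(i)}(0)\big)_{0\le i\le k}.
$$
These jets are dense among the jets with $v(0)=\bar v(0)$. So for any analytic input with this initial value and $|v|\le\delta$, the two analytic outputs have the same Taylor series, and they coincide.

For a general analytic $v$ with $|v|\le\delta$, apply this to $e^{-lt}\bar v(0)+(1-e^{-lt})v(t)$, and let $l\to\infty$ using (5). ∎

### C. The internal model

By Gronwall's inequality for the optimal system, the signal $\nu(w^t)$ on any compact time interval is a Lipschitz function of $(\xi^\star(w),w)\in\mathbb R^N$. Apply Lemma 10 of the Appendix, with $D=2N$, to the differences of two such signals on $[0,1]$. Call the resulting matrix function $\Theta_0$, and define the *code*
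$$
\sigma(w)=\Big(\sup_{t\in\mathbb R}e^{-|t|}|\nu(w^t)|,\ \int_0^1\Theta_0(t)\nu(w^t)\,dt\Big)\in\mathbb R^{2N+2}.
$$
The map $\sigma$ is continuous and $\sigma(0)=0$. By analyticity in $t$, $\sigma(w)=\sigma(\hat w)$ if and only if $w\sim\hat w$. The first component of $\sigma$ gives, for some $\Gamma\ge2$,
$$
|\nu(w^t)|\le e^{|t|}|\sigma(w)|,\qquad |\sigma(w^6)|\le\Gamma|\sigma(w)|. \tag{8}
$$
Here $w^6$ is the exosystem state after six time units, which will be the clock period. Let $\Sigma=\sigma(\Omega)$, and let $\mathcal A\supseteq\Sigma$ be a closed ball of positive radius centered at $0$.

The formula $V(t,\sigma(w))=\nu(w^t)$ defines a function on $\mathbb R\times\Sigma$, which is continuous because $\Omega$ is compact. We extend it by Dugundji's construction [20]. The open sets
$$
\{a:\ |a-\sigma(w)|<2\operatorname{dist}(a,\Sigma)\},\qquad w\in\Omega,
$$
cover the complement of $\Sigma$. Take a smooth, locally finite partition of unity $(\alpha_i)$ subordinate to this cover, with corresponding points $w_i\in\Omega$. Put
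$$
V(t,a)=\sum_i\alpha_i(a)\,\nu(w_i^t),\qquad a\notin\Sigma.
$$
If $\alpha_i(a)\ne0$ and $a_0\in\Sigma$, then $|\sigma(w_i)-a_0|\le3|a-a_0|$. Hence $V$ is continuous on $\mathbb R\times\mathbb R^{2N+2}$. It is analytic in $t$ and locally Lipschitz in $a$ off $\Sigma$. Taking $a_0=0$ and using (8),
$$
|V(t,a)|\le\min\{\delta,\ 3e^{|t|}|a|\}. \tag{9}
$$

### D. The decoder

Consider two initial states in $\Xi\times\Omega$, driven on $[0,1]$ by a common input of one of the forms
$$
V(1+t,a)\qquad\text{or}\qquad V(2+t,a)+E\omega(t),\quad 0\le E\le\delta.
$$
The difference of their outputs is Lipschitz in the two states and in the input signal. The input is Lipschitz in $E$. It is Lipschitz in $(\xi^\star(w),w)$ when $a=\sigma(w)$, and locally Lipschitz in $a$ when $a\notin\Sigma$.

Lemma 10 therefore applies with $D=2N+1+(2N+2)$. It gives a matrix function $\Theta$, with $4N+4$ rows, such that two of these outputs coincide whenever their moments $\int_0^1\Theta Y$ coincide.

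An *experiment* is a triple $(a,\xi,w)\in\mathcal A\times\Xi\times\Omega$. It starts the inner loop from $\xi$ at time $1$, with disturbance $w^t$. On $[1,2]$ it applies $v=V(t,a)$ and records
$$
d_0=\int_1^2\beta(t-1)|Y|\,dt,\qquad d_1=\int_1^2\Theta(t-1)Y\,dt.
$$
Let $\mathcal D$ be the set of pairs $(a,d_1)$ obtained when the code is correct, that is, when $a=\sigma(w)$. This set is compact and contains $0$. Define the *probing amplitude*
$$
E(a,d_1)=\min\{\delta,\ \operatorname{dist}((a,d_1),\mathcal D)\}. \tag{10}
$$
On $[2,3]$ the experiment applies $v=V(t,a)+E(a,d_1)\omega(t-2)$ and records
$$
d_2=\int_2^3\Theta(t-2)Y\,dt.
$$
The data $d=(d_0,d_1,d_2)$ depend continuously on the experiment.

**Lemma 6 (*Continuous decoding*).** There is a continuous, globally defined map $\Psi$ with values in $\mathcal A$ such that $\Psi(a,d)=\sigma(w^6)$ for every experiment. In particular, $\Psi(0,0)=0$. □

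*Proof.* Let $(a,\xi,w)$ and $(a,\xi',w')$ have the same data. We show that $w\sim w'$.

If $E(a,d_1)=0$, there is a third experiment $(a,\hat\xi,\hat w)$ with $a=\sigma(\hat w)$ and the same $d_1$. On $[1,2]$ all three have the input $\nu(\hat w^t)$. By the choice of $\Theta$, they have the same output there. Lemma 4 gives $w\sim\hat w\sim w'$.

If $E(a,d_1)>0$, the two experiments have the same input on $[2,3]$ and the same $d_2$, hence the same output there. By Lemma 5, their states at time $2$ also give the same output under the input $\nu((w')^t)$. Lemma 4 again gives $w\sim w'$.

Thus $\sigma(w^6)$ is a function of $(a,d)$. Its graph is a continuous image of the compact set of experiments, so this function is continuous on a compact domain. Extend it by Tietze's theorem and project onto $\mathcal A$. ∎

The map $\Psi$ need not be linearly bounded at the origin, which would endanger (D1a). We therefore let $\bar\Psi(a,d)$ be the projection of $\Psi(a,d)$ onto the ball of radius $\Gamma(|a|+|d|)$ centered at $0$. This map is also continuous, with values in $\mathcal A$.

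### E. The algorithm and its correctness

Put $\varsigma(\psi)=4(1+|\psi|)\psi/|\psi|^{1/2}$ and $\varsigma(0)=0$. A solution of $\dot\psi=-\beta(t)\varsigma(\psi)$ moves along a ray toward $0$. Until it arrives,
$$
\tfrac{d}{dt}\arctan|\psi|^{1/2}=-2\beta(t).
$$
Since arctangent takes values below $2$, every solution starting at $t=0$ reaches $0$ by $t=1$ and stays there.

Take $T=6$ and $z=(\chi,a,b,d)$, where $b$ is a second code register. Extend $\Theta$ and $\omega$ by zero outside $[0,1]$. For $\tau\in[0,6]$, the algorithm consists of (4), the register dynamics
$$
\begin{aligned}
\dot d&=-\beta(\tau)\varsigma(d)+\big(\beta(\tau-1)|Y|,\ \Theta(\tau-1)Y,\ \Theta(\tau-2)Y\big),\\
\dot b&=-\beta(\tau-3)\,\varsigma\big(b-\bar\Psi(a,d)\big),\\
\dot a&=-\beta(\tau-5)\,\varsigma(a-b),
\end{aligned} \tag{11}
$$
and the input
$$
v=\begin{cases}
(1-\tau)V(\tau,b)+\tau V(\tau,a), & 0\le\tau\le1,\\
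V(\tau,a)+E(a,d_1)\,\omega(\tau-2), & 1\le\tau\le4,\\
(5-\tau)V(\tau,a)+(\tau-4)V(\tau-6,b), & 4\le\tau\le5,\\
V(\tau-6,b), & 5\le\tau\le6.
\end{cases} \tag{12}
$$
In order, the six phases erase the data, test the code, probe, load the new code into $b$, switch the input to $b$, and copy $b$ into $a$. All maps are continuous, including at $\tau=6\equiv0$.

**Theorem 7 (*Correctness of the design*).** Let Assumptions 1–3, (R) and (S) hold. Then algorithm (4), (11), (12) tracks exactly, has unique forward solutions near the origin, and has dimension
$$
n_c=25n+12p+13.
$$
Along each solution starting near the origin with $w(0)\in\Omega$, probing stops in finite time and $g(t)=O(e^{-\lambda t})$. □

*Proof.* The dimension is $n+2(2N+2)+1+2(4N+4)$, with $N=2n+p$.

Since $|v|\le2\delta$, the ball $\Xi$ is forward invariant while $|w|\le\delta$. The registers $a$ and $b$ move along segments toward points of $\mathcal A$, so they remain in $\mathcal A$. Within each phase, $v$ and the target of any register update depend only on the clock and on registers that are constant in that phase. This gives forward existence and uniqueness.

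*Step 1: one period.* Let $w(0)\in\Omega$, and let $t_k$ be the successive times at which $\tau=0$. Write
$$
a[k]=a(t_k),\qquad \sigma[k]=\sigma(w(t_k)),\qquad d[k]=d(t_k+3).
$$
The data are zero at time $t_k+1$, and the algorithm then performs the experiment $(a[k],\xi(t_k+1),w(t_k))$. By Lemma 6, $a[k+1]=b(t_{k+1})$ is the projection of $\sigma[k+1]$ onto the ball of radius $\Gamma(|a[k]|+|d[k]|)$. Using (8) and $\Psi(0,0)=0$, we obtain
$$
a[k]=\sigma[k]\ \Longrightarrow\ a[k+1]=\sigma[k+1], \tag{13}
$$
$$
a[k+1]\ne\sigma[k+1]\ \Longrightarrow\ |a[k+1]|=\Gamma\big(|a[k]|+|d[k]|\big)>0. \tag{14}
$$
Suppose that $a[k]=b(t_k)=\sigma[k]$. By (10) and (13), the probing amplitude is zero in this period and all later ones. Every value of $V$ used in (12) then equals $\nu(w(t))$, so
$$
v(t)=\nu(w(t))\qquad\forall t\ge t_k. \tag{15}
$$

*Step 2: exponential stability.* Let $w\equiv0$, with any initial clock phase. By (9), (10) and the definition of $\bar\Psi$, both $v$ and every register target are bounded by $\kappa|z|$. Together with (5), this shows that $|(x,z)|$ grows by at most a fixed factor in each phase.

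By time $12$ a full period has been completed. At its end $a=b=0$, by Step 1. From then on $v=0$ by (15), so $\xi$ decays at rate $\lambda$. So does $d$, which is erased in each period and refilled with moments of $Y$. This proves (D1a).

*Step 3: complete solutions.* Take a complete solution with $\xi\in\Xi$, $a,b\in\mathcal A$ and $|w|\le\varepsilon$, so that $w(0)\in\Omega$. We claim that $a[k]=\sigma[k]$ for all $k$.

Otherwise, after renumbering, $a[0]\ne\sigma[0]$. By (13), $a[k]\ne\sigma[k]$ for all $k\le0$. By (14) and $\Gamma\ge2$,
$$
|a[k]|+|d[k]|=O(2^k)\qquad\text{as }k\to-\infty.
$$
During period $k$, both $a$ and $b$ lie on the segment from $a[k]$ to $a[k+1]$. Hence $v(t)=O(2^{t/6})$ as $t\to-\infty$.

By (5), $\xi$ differs by $O(2^{t/6})$ from the complete response to the input $0$ and the same disturbance. The output of that response is $\psi_{w(0),0}$. Since $d_0[k]=O(2^k)$, it follows that
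$$
\int_0^1\beta(\theta)\,|\psi_{w(0),0}(t_k+1+\theta)|\,d\theta=O(2^k).
$$
Insert this into (7) and let $k\to-\infty$. Because $e^{6\mu_0}\le e^{0.6}<2$, we get $\psi_{w(0),0}\equiv0$. Lemma 4 gives $w(0)\sim0$. Then $\sigma[0]=0$, and its projection $a[0]$ is also $0$. This contradiction proves the claim.

By (15), $v\equiv\nu(w)$. Uniqueness of the complete response gives $\xi\equiv\xi^\star(w)$, so $x\equiv\pi(w)$ and $u\equiv\gamma(w)$. By Lemma 1.2, the algorithm tracks exactly.

*Step 4: the rate.* Take a forward solution with $w(0)\in\Omega$. If $a[k]\ne\sigma[k]$ for all $k$, then (14) makes $|a[k]|$ positive and at least doubles it in each later period. This is impossible in $\mathcal A$. Hence (15) holds after a finite time. From then on,
$$
u-\gamma(w)=K(\chi-\chi^\star(w))=O(e^{-\lambda t})
$$
by (5). The same bound holds for $g$, since $\nabla_u\phi$ is Lipschitz. ∎

This completes the proof of Theorem 3.

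## VI. Extension to time-invariant algorithms with linear gain

Theorem 3 does not bound the sensitivity of the algorithm to noise. We now determine when that sensitivity can be linear. Consider the perturbed plant
$$
\dot x=f(x,u,w)+\mathbf d_x,\qquad y=c(x,w)+\mathbf d_y,
$$
with $\mathbf d=(\mathbf d_x,\mathbf d_y)$ continuous.

**Definition 2 (*Linear gain*).** An algorithm has *linear gain* if there are $\kappa,\mu,r>0$ with the following property. Let $\Delta$ denote the difference between a perturbed and an unperturbed solution with the same clock and the same $w(\cdot)$. As long as both states and $\mathbf d$ have norm at most $r$,
$$
|\Delta(x,z,u)(t)|\le\kappa e^{-\mu t}\Big(|\Delta(x,z)(0)|+\sup_{0\le\theta\le t}e^{\mu\theta}|\mathbf d(\theta)|\Big). \tag{16}
$$
□

Every time-invariant $C^1$ algorithm satisfying (D1a) has linear gain, by the estimate used for (5).

Fix $K$ and $L$ as in Section V-A. Given a solution of (R), define $\nu$ by (6), and define the steady-state innovation
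$$
\rho(w)=c(\pi(w),w)-C\chi^\star(w).
$$
The relevant condition is now quantitative.

**(Q)** There are $\kappa,\mu>0$ such that, for all $w,\hat w\in\Omega_\varepsilon$,
$$
|\nu(w)-\nu(\hat w)|\le\kappa\sup_{t\le0}e^{\mu t}|\rho(w^t)-\rho(\hat w^t)|.
$$

**Theorem 8 (*Solvability with linear gain*).** Under Assumptions 1–3, the following are equivalent.

1. Some algorithm (2) tracks exactly and has linear gain.
2. For some $\varepsilon>0$, a continuous $\pi:\Omega_\varepsilon\to\mathbb R^n$ with $\pi(0)=0$ satisfies (R) and (Q).
3. Exact tracking with linear gain is achieved by a time-invariant algorithm consisting of (4) and
$$
\dot\eta=A_f\eta+B_f(y-C\chi),\qquad v=H(\eta),
$$
where $A_f$ is Hurwitz and $H$ is globally Lipschitz. □

*Proof.* The implication 3)⇒1) is immediate.

1)⇒2). Take $\pi$ from the proof of Proposition 2. By Lemma 1, any $w,\hat w\in\Omega_\varepsilon$ have complete closed-loop solutions with the same clock, whose size tends to $0$ with $\varepsilon$. Let $z$ be the algorithm state for $w$. Write $\Delta\chi^\star=\chi^\star(w^t)-\chi^\star(\hat w^t)$, and similarly for the other optimal signals. The observer equation gives
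$$
\tfrac{d}{dt}\Delta\chi^\star=A\Delta\chi^\star+B\Delta\gamma+L\Delta\rho,\qquad \Delta y=C\Delta\chi^\star+\Delta\rho.
$$
Consequently $(\pi(\hat w^t)+\Delta\chi^\star,\ z)$ solves the perturbed closed loop with disturbance $\hat w^t$. By the mean value theorem, its perturbation satisfies
$$
|\mathbf d-(L\Delta\rho,\Delta\rho)|\le o(1)\,|(\Delta\chi^\star,\Delta\gamma)|\qquad\text{as }\varepsilon\to0.
$$
Compare it with the complete solution for $\hat w$, and send the initial time in (16) to $-\infty$. With $\|\psi\|_\mu=\sup_{t\le0}e^{\mu t}|\psi(t)|$, this gives
$$
\|(\Delta\chi^\star,\Delta\gamma)\|_\mu\le\kappa\|\Delta\rho\|_\mu+o(1)\|(\Delta\chi^\star,\Delta\gamma)\|_\mu.
$$
All these norms are finite, so the last term can be absorbed for small $\varepsilon$. Since $\Delta\nu=\Delta\gamma-K\Delta\chi^\star$, condition (Q) follows.

2)⇒3). The signal $\Delta\rho$ is an analytic output of two copies of the optimal system. Apply Lemma 9 to it, with the $\mu$ of (Q), and decrease $\varepsilon$ accordingly. This yields $A_f$ and $B_f$ such that
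$$
\|\Delta\rho\|_\mu\le\kappa|\eta^\star(w)-\eta^\star(\hat w)|,\qquad \eta^\star(w):=\int_{-\infty}^0e^{-A_ft}B_f\rho(w^t)\,dt.
$$
By (Q), $\nu=H\circ\eta^\star$ for a Lipschitz map $H$ on $\eta^\star(\Omega_\varepsilon)$, with $H(0)=0$. Extend each component of $H$ to a globally Lipschitz function by McShane's theorem.

Put $\tilde x=x-\chi$. The difference between a perturbed and an unperturbed solution with the same disturbance satisfies
$$
\begin{aligned}
\Delta\dot{\tilde x}&=(A-LC)\Delta\tilde x+\cdots,\\
\Delta\dot\eta&=A_f\Delta\eta+B_fC\Delta\tilde x+\cdots,\\
\Delta\dot\chi&=(A+BK)\Delta\chi+B\Delta H+LC\Delta\tilde x+\cdots.
\end{aligned}
$$
Here $|\Delta H|\le\kappa|\Delta\eta|$. The omitted terms are bounded by $\kappa|\mathbf d|+o(1)|\Delta(\tilde x,\eta,\chi)|$ as the neighborhood shrinks, with $H$ fixed.

The displayed part is a cascade of three Hurwitz systems with linearly bounded couplings. A suitably weighted sum $\mathcal V$ of their Lyapunov norms therefore satisfies
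$$
\dot{\mathcal V}\le-2\mu'\mathcal V+\kappa|\mathbf d|
$$
near the origin, for some $\mu'>0$. This gives (16). Comparison with the zero solution gives (D1a).

Finally, $(\xi^\star(w^t),\eta^\star(w^t))$ is a complete closed-loop solution with $u=\gamma(w^t)$. By (16), every sufficiently small complete solution is of this form. Lemma 1.2 gives exact tracking. ∎

**Remark 2 (*Joint detectability implies (Q) for Lipschitz solutions*).** Suppose that $(C_L,A_L)$ is detectable and that $\pi$ is a Lipschitz solution of (R). Then $\psi=(\Delta\pi-\Delta\chi^\star,\ \Delta w)$ satisfies
$$
\dot\psi=A_L\psi+O(|\Delta\rho|)+o(1)|\psi|,\qquad C_L\psi=\Delta\rho+o(1)|\psi|.
$$
A stabilizing output injection gives $|\psi(0)|\le\kappa\|\Delta\rho\|_\mu$ for small $\mu$ and $\varepsilon$. Since $|\Delta\nu|\le\kappa|\psi|$, condition (Q) holds. □

**Example 4 (*An unknown frequency*).** Let
$$
\dot w_1=(1+w_3)w_2,\quad \dot w_2=-(1+w_3)w_1,\quad \dot w_3=0,\quad \dot x=-x+u+\sin w_1,
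$$
with $y=x$ and $\phi_0=(x^2+u^2)/2$. The frequency offset $w_3$ is undetectable in the linearization. Here $\gamma=-\frac12\sin w_1$, and the bounded response of the plant solves (R).

With $K=L=0$, we have $\dot\rho+\rho=\sin w_1$ along trajectories, so $\nu=-(\dot\rho+\rho)/2$. Lemma 9, applied to $\Delta\rho$ with the window $[-1,0]$, gives (Q). A time-invariant Lipschitz algorithm therefore tracks exactly with linear gain. □

## VII. Conclusions

Under Assumptions 1–3, local exact tracking does not require the disturbance to be detectable. For continuous periodic algorithms, it requires precisely the regulator equation and the absence of self-confirming errors. The quantitative condition (Q) decides when a linear perturbation gain is also possible, and then no clock is needed.

The maps $\Psi$ and $H$ come from extension theorems, and we have not addressed their efficient computation. We also leave open the characterization for continuous time-invariant algorithms without a gain requirement. Example 2 shows that such algorithms face an additional, topological obstruction.

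## Appendix: Complementary results

The first lemma says that an analytic output of a small complete trajectory cannot grow or decay quickly.

**Lemma 9 (*Slow variation of analytic outputs*).** Let a vector field $\mathcal F$ and a vector-valued map $\mathcal H$ be analytic near $0$, and let $\mu>0$. There are a neighborhood $U$ of $0$, a constant $\kappa$, a Hurwitz matrix $A_f$ and a matrix $B_f$ with the following property. For every complete solution of $\dot\zeta=\mathcal F(\zeta)$ in $U$, the signal $\psi=\mathcal H(\zeta)$ satisfies, for all $t\in\mathbb R$,
$$
|\psi(t)|+|\dot\psi(t)|\le\kappa e^{\mu|t|}\min\Big\{\int_0^1\beta|\psi|,\ \Big|\int_{-\infty}^0e^{-A_f\theta}B_f\psi(\theta)\,d\theta\Big|\Big\}.
$$
□

*Proof.* It suffices to treat scalar $\mathcal H$ and then stack the filters. The ring of analytic germs at $0$ is Noetherian. Hence, for some $k\ge2$, the Lie derivatives of $\mathcal H$ satisfy
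$$
L_{\mathcal F}^k\mathcal H=\sum_{i<k}\alpha_iL_{\mathcal F}^i\mathcal H
$$
near $0$, with analytic coefficients $\alpha_i$. The vector $J=(\psi,\dots,\psi^{(k-1)})$ is bounded on $\mathbb R$ and satisfies
$$
\dot J=(\Lambda+\Delta(t))J,\qquad \psi=C_0J.
$$
Here $\Lambda$ is the companion matrix with coefficients $\alpha_i(0)$, and $(C_0,\Lambda)$ is observable. Moreover $|\Delta(t)|\le\varrho$, where $\varrho\to0$ as $U$ shrinks. The constants below do not depend on $\varrho$.

Decreasing $\mu$ strengthens the claim. We may thus assume that $\mu$ is smaller than the modulus of every nonzero real part of an eigenvalue of $\Lambda$. Let $\|J\|=\sup_te^{-\mu|t|}|J(t)|$, which is finite.

Apply variation of constants from $-\infty$ on the stable subspace of $\Lambda$, from $+\infty$ on its unstable subspace, and from $0$ on its center subspace. The first two formulas are valid because $J$ is bounded. On the center subspace, $|e^{\Lambda t}|\le\kappa e^{\mu|t|/2}$. We obtain
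$$
\|J\|\le\kappa\big(|J(0)|+\varrho\|J\|\big). \tag{17}
$$

On $[0,1]$ we have $\psi(t)=C_0e^{\Lambda t}J(0)+O(\varrho\|J\|)$. By observability, $J_0\mapsto\int_0^1\beta|C_0e^{\Lambda t}J_0|\,dt$ is a norm. Therefore
$$
|J(0)|\le\kappa\Big(\int_0^1\beta|\psi|+\varrho\|J\|\Big). \tag{18}
$$

Choose $B_f$ so that the eigenvalues of $A_f=\Lambda-B_fC_0$ have real part less than $-\mu$. Let $\eta$ be the bounded solution of $\dot\eta=A_f\eta+B_f\psi$, so that $\eta(0)$ is the second integral in the statement. Then $J-\eta$ is bounded and satisfies $\frac{d}{dt}(J-\eta)=A_f(J-\eta)+\Delta J$. Hence
$$
|J(0)|\le|\eta(0)|+\kappa\varrho\|J\|. \tag{19}
$$
Insert (18) or (19) into (17), and absorb the terms in $\varrho\|J\|$ by shrinking $U$. ∎

The second lemma is a version of the random embedding argument of [16], [17]. We include its proof for completeness.

**Lemma 10 (*Finitely many moments suffice*).** Let $\mathcal E\subset C([0,1],\mathbb R^k)$ be contained in a countable union of Lipschitz images of bounded subsets of $\mathbb R^D$. There is a continuous $\Theta:[0,1]\to\mathbb R^{(D+1)\times k}$, vanishing at $0$ and $1$, such that $\int_0^1\Theta\psi\ne0$ for every nonzero $\psi\in\mathcal E$. □

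*Proof.* Let $(\theta_j)_{j\ge1}$ be dense in the unit ball of the continuous $\mathbb R^k$-valued functions that vanish at $0$ and $1$. Let the $i$th row of $\Theta$ be $\sum_j2^{-j}r_{ij}\theta_j^{\mathsf T}$, with the $r_{ij}$ independent and uniform on $[-1,1]$. Each row defines a functional of norm at most $1$.

The set $\mathcal E\setminus\{0\}$ is a countable union of pieces with two properties. Each piece lies in one Lipschitz image, and on it $|\int\theta_j^{\mathsf T}\psi|\ge1/l$ for fixed positive integers $j$ and $l$.

Cover a piece by $O(\varrho^{-D})$ balls of radius $\varrho$ centered in the piece. If $\int\Theta\psi=0$ somewhere in a ball, then all $D+1$ moments of its center have modulus at most $\varrho$. Conditioning on all coefficients except $r_{1j},\dots,r_{D+1,j}$ shows that this has probability at most $(2^jl\varrho)^{D+1}$.

Failure on the piece is thus contained in an event of probability $O(\varrho)$, for every small $\varrho>0$. There are countably many pieces, so almost every $\Theta$ has the required property. ∎
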